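# On the least achievable error variance in string stable platoons over additive noise channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the stationary tracking error variance of a long platoon can be made by controller design. The platoon is homogeneous, evolves in discrete time, and follows a predecessor over additive white noise channels with time headway $h$. The vehicle is any strictly proper rational plant with no poles in $|z|>1$ and no zero at $z=1$. We find the infimum of the limiting variance over all linear time-invariant, finite-order, string stabilizing controllers that give the loop double integral action. It is determined by finitely many equations with a unique solution, and no controller in this class attains it. For plants of relative degree one with no zeros in $|z|>1$, we give it in closed form. For every plant considered, the limiting variance exceeds $(1+\frac{8}{3\pi})/h$ times the noise variance, and this constant is sharp as $h\to\infty$.

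**Keywords:** Vehicular platooning, Stochastic string stability, Additive white noise channels, Performance limitations, Analytic interpolation.

## 1. Introduction

When the vehicles of a platoon exchange their positions over noisy channels, each follower inherits the noise of all the links ahead of it. String stability concerns whether the resulting errors stay bounded as the platoon grows. To choose a safe spacing, a designer also needs to know how small the bound can be made.

Platoons over additive white noise channels were studied numerically in [2] and analytically by Vargas, Gordon, Peters and Maass [1]. For a given controller, [1] shows that the stationary error variances increase along the string and gives a spectral formula for their limit. Controller synthesis is left there for future work. The analysis was extended to the predecessor-leader topology in [3]. Other authors relate the time headway to channel quality, for multiplicative noise on a transmitted acceleration [4] and for packet losses [5]. These works give conditions for string stability, but not the best achievable variance.

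Variance is used as a design criterion in [6], where the packet-loss gains are optimized once the expected dynamics have been fixed, and in [7], which treats linear quadratic control of finite chains. Limitations valid for all linear controllers have been derived from Bode-type integrals in [8,9], and they concern the peak amplification of disturbances. To our knowledge, the limiting variance of [1] has not been minimized over controllers, nor shown to be bounded away from zero.

We solve this problem for the model of [1], with plants as in Assumption 1 and controllers as in Definition 2. The contributions are the following.

(1) We characterize the infimum of the limiting variance, which we call the *noise floor*. It depends on the plant only through its relative degree and its zeros in $|z|>1$. Finite-order controllers approach it but never attain it.

(2) For relative degree one and no zeros in $|z|>1$, we express the floor through the inverse tangent integral. This case includes the double integrator with a zero-order hold.

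(3) We prove that the product of the floor and the headway always exceeds $1+\frac{8}{3\pi}\approx1.849$ times the noise variance, and tends to this value as $h\to\infty$. We also find the exact rate at which the floor diverges at the minimal headway.

The main step is a change of variable that turns the variance into a convex functional of the modulus of one analytic interpolant. Interpolation problems with entropy functionals were developed in [10,11], and our analysis of the minimizer adapts the classical factorization argument for extremal problems in Hardy spaces [12,13]. The functional here is different, and its minimizer is never rational.

Section 2 collects notation and Section 3 states the problem. Section 4 gives the change of variable and Section 5 the main results. Sections 6 and 7 contain examples and conclusions. All proofs are in the appendices.

## 2. Notation and preliminaries

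Transfer functions are written in the delay variable $q=z^{-1}$, and a prime denotes $d/dq$. Let $\mathbb D=\{|q|<1\}$ and $\mathbb T=\{|q|=1\}$. Polynomials, rational functions and elements of the Hardy spaces $\mathcal H_p$ of $\mathbb D$ have real coefficients. A rational function is *proper* if it is finite at $q=0$, and *stable* if it has no poles in $\mathbb D\cup\mathbb T$. We put $F^\sim(q)=F(1/q)$.

The mean over $\mathbb T$ is denoted by $\langle\cdot\rangle$, and $\|\cdot\|_p$ are the corresponding norms. For $q=e^{j\omega}$ we write
$$x\triangleq|1-q|=2|\sin(\omega/2)|,$$
so that $\langle x^2\rangle=2$ and $\langle\log x\rangle=0$.

We use inner-outer factorization and the following classical facts (see [13]).

* **(F1)** If $w\ge0$ is bounded and even in $\omega$, and $\log w$ is integrable, there is a unique outer function $O$ with $|O|=w$ on $\mathbb T$ and $O(0)>0$. It has no zeros in $\mathbb D$, and $O(0)=\exp\langle\log w\rangle$.
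* **(F2)** (Smirnov) If $F\in\mathcal H_1$, $O$ is outer and $F/O\in L_p(\mathbb T)$ with $1\le p\le\infty$, then $F/O\in\mathcal H_p$.
* **(F3)** (Fejér–Riesz) A nonzero, nonnegative, even trigonometric polynomial of degree at most $d$ equals $|p|^2$ for a polynomial $p$ of degree at most $d$ with no zeros in $\mathbb D$.

## 3. Variance minimization over additive noise channels

We use the platoon of [1]. Follower $i$ has position $y_i$ and receives $y_{i-1}+d_i$, where $d_i$ is the channel noise. The leader trajectory $y_0$ is deterministic. The tracking error is
$$\zeta_i=y_{i-1}-Hy_i,\qquad H=1+h(1-q),$$
where $h>0$ is the time headway in sampling periods. All followers have the same plant $G$ and the same controller $K$, whose input is $\zeta_i+d_i$. Thus $y_i=T(y_{i-1}+d_i)$, with
$$T=\frac{GK}{1+GKH},\qquad S=\frac1{1+GKH}=1-HT .$$

**Assumption 1.**

a) $G$ is rational and not identically zero, $G(0)=0$, $G$ has no poles in $\mathbb D$, and $q=1$ is not a zero of $G$.

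b) The $d_i$ are mutually independent white noises with zero mean and variance $P_d>0$.

Integrators, integer delays, lags and non-minimum phase zeros are all allowed.

**Definition 2.** A proper rational controller $K$ is *admissible* if

a) the loop is internally stable, that is, $S$, $GS$ and $KS$ are stable;

b) $GK$ has at least two poles at $q=1$;

c) $|T|<1$ on $\mathbb T\setminus\{1\}$.

Conditions b) and c) are the tracking and string stability requirements of [1]. The noise contribution to $\zeta_N$ is $-HTd_N+\sum_{i=1}^{N-1}ST^id_{N-i}$. Its stationary variance is therefore $V_N(T)P_d$, where
$$V_N(T)=\|HT\|_2^2+\sum_{i=1}^{N-1}\|ST^i\|_2^2 .$$
Since $T(0)=0$, we have $\|S\|_2^2=1+\|HT\|_2^2$. Monotone convergence gives
$$V(T)\triangleq\lim_{N\to\infty}V_N(T)=\Big\langle|HT|^2+\frac{|ST|^2}{1-|T|^2}\Big\rangle=\Big\langle\frac{|S|^2}{1-|T|^2}\Big\rangle-1. \tag{1}$$
This is the formula of [1, Section 5.2], with the value $+\infty$ allowed. The *noise floor* is
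$$V^\star(h)\triangleq\inf\{V(T):K\text{ admissible}\}.$$

Let $a_1,\dots,a_n$ be the zeros of $G$ in $\mathbb D$, with multiplicity. The origin appears as many times as the relative degree of the plant, so $n\ge1$. Define
$$b=\prod_{k=1}^n(1-a_kq),\qquad B=\frac{q^nb^\sim}{b},\qquad h_0=B'(1)=\sum_{k=1}^n\frac{1-|a_k|^2}{|1-a_k|^2}.$$
Then $\deg b\le n-1$, $h_0\geq 1$, and $B$ is the Blaschke product with zeros $a_k$ and $B(1)=1$.

We call a stable $T$ *feasible* if
$$T/B\text{ is stable},\qquad T(1)=1,\qquad T'(1)=h,\qquad |T|<1\text{ on }\mathbb T\setminus\{1\}.$$
An admissible controller gives a feasible $T$, because $T=G\cdot KS$ and $1-HT$ has at least a double zero at $q=1$.

## 4. A parametrization of string stable loops

Set $c=h(h+1)$ and $L=h-(1+h)q$, and define
$$\mathcal U=\{U\in\mathcal H_\infty:\ \|U\|_\infty\le1,\ \ 1-LU\in B\mathcal H_\infty\},$$
$$T_U=\frac{1-LU}{H+qU},\qquad I(U)=\Big\langle\frac{x^2|U|^2}{1-|U|^2}\Big\rangle .$$
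In terms of the open loop, $T=T_U$ means that
$$1/U=L+c(1-q)^2GK. \tag{2}$$

**Lemma 3.** *Let Assumption 1 hold.*

a) *If $U\in\mathcal U$, then $\|T_U\|_\infty\le1$, $T_U(0)=0$ and $V(T_U)=cI(U)-1$.*

b) *Every feasible $T$ equals $T_U$ for a rational $U\in\mathcal U$.*

c) *Admissible controllers exist only if $h>h_0$. If $h>h_0$, then $\mathcal U$ contains a function $U_s$ with $\|U_s\|_\infty<1$.*

d) *If $h>h_0$, admissible controllers exist and $V^\star(h)=c\inf_{\mathcal U}I-1$.*

The threshold in c) is a constraint of the familiar Bode type (compare [9]), and we claim no novelty for it. The useful feature of the lemma is that the new cost depends only on $|U|$, whereas (1) depends on both the gain and the phase of $T$. In addition, the two conditions on $T$ at $q=1$ have disappeared.

## 5. Analysis of the noise floor

### 5.1 The exact floor

Let $\mathcal P$ be the set of functions $p/b$, where $p$ is a nonzero polynomial of degree at most $n-1$. For $\varphi\in\mathcal P$, let $\Omega_\varphi$ be the outer function given by (F1) with
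$$|\Omega_\varphi|=\tfrac12\Big(x+\sqrt{x^2+4|\varphi|^2}\Big).$$

**Theorem 4.** *Let Assumption 1 hold and let $h>h_0$. There is exactly one $\varphi\in\mathcal P$ such that*
$$\Omega_\varphi-L\varphi\ \text{ vanishes at }a_1,\dots,a_n,\text{ with multiplicity.} \tag{3}$$
*The function $U^\star=\varphi/\Omega_\varphi$ is the unique minimizer of $I$ on $\mathcal U$, and*
$$V^\star(h)=h(h+1)\Big(\tfrac12\big\langle x\sqrt{x^2+4|\varphi|^2}\big\rangle-1\Big)-1. \tag{4}$$
*The function $U^\star$ is not rational, and no admissible controller attains $V^\star(h)$.*

Condition (3) consists of $n$ real equations for the $n$ coefficients of $p$. Any solution certifies global optimality over controllers of all orders. Nearly optimal controllers follow from (2) and the rational approximations of $U^\star$ constructed in Appendix A.

One could also tune the controller to the number of vehicles. The next result shows that the benefit vanishes for long platoons.

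**Corollary 5.** *Under the hypotheses of Theorem 4, let $V_N^\star(h)$ be the infimum of $V_N(T)$ over admissible controllers. Then $V_N^\star(h)$ is nondecreasing in $N$ and tends to $V^\star(h)$.*

### 5.2 Plants with one step of delay

The case $n=1$ is that of a plant with relative degree one and no zeros in $|z|>1$. Here $B=q$ and $h_0=1$, and we denote the floor by $V^\circ(h)$.

**Theorem 6.** *Let Assumption 1 hold with $n=1$, and let $h>1$. Let $\gamma>0$ be the unique solution of*
$$\int_0^\gamma\frac{\arctan u}{u}\,du=\frac\pi2\log h. \tag{5}$$
*Then*
$$V^\circ(h)=h(h+1)\left[\frac2\pi\Big(\frac1\gamma+\Big(1+\frac1{\gamma^2}\Big)\arctan\gamma\Big)-1\right]-1. \tag{6}$$

The left side of (5) is the inverse tangent integral. The theorem applies to the zero-order hold model $G=q(1+q)/(2(1-q)^2)$ of a double integrator. Its sampling zero lies on $\mathbb T$ and does not affect the floor.

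### 5.3 Dependence on the time headway

**Theorem 7.** *Let Assumption 1 hold and put $\kappa=1+\frac{8}{3\pi}$. Then*

a) *$V^\star(h)\ge V^\circ(h)>\kappa/h$ for all $h>h_0$;*

b) *$\displaystyle\lim_{h\to\infty}hV^\star(h)=\kappa$;*

c) *$\displaystyle\lim_{h\downarrow h_0}(h-h_0)V^\star(h)=\|Q\|_1^2$, where $Q=\dfrac{1-B}{1-q}-h_0B$.*

Suppose that the stationary variance must stay below $\bar P$ in platoons of every length. By a), this requires $h>\kappa P_d/\bar P$, whichever admissible controller is used. Additive noise leaves the frequency-domain string stability condition essentially unchanged [1], but it does limit the headway at which a given accuracy is possible.

By b), the constant $\kappa$ cannot be improved for any plant. Delays and zeros affect the leading term at the other end of the range. For relative degree $n$ and no zeros in $|z|>1$, we have $h_0=n$ and $Q=1+q+\dots+q^{n-1}-nq^n$. For $n=1$, the limit in c) is $16/\pi^2$.

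## 6. Numerical examples

The decimal values in this section are illustrative and are not used in the proofs.

Take $G=q/(1-q)^2$ and the static gain $K=(1+\alpha)/c$, with $1<\alpha<h$. By (2), $U=1/(h-(h-\alpha)q)$, so $\|U\|_\infty<1$ and $K$ is admissible. Lemma 3 a) gives
$$V(T)=\frac{h+1}{h-\alpha}\left(1-\sqrt{\frac{\alpha^2-1}{(2h-\alpha)^2-1}}\right)-1 .$$
For $\alpha=2/\sqrt3$, we get $hV(T)\to1+\sqrt3/2\approx1.866$ as $h\to\infty$. For this plant, a static gain is thus asymptotically within one percent of the floor. The table compares the two at finite headways.

| $\gamma$ | $h$ | $\kappa/h$ | floor $V^\circ(h)$ | static gain, $\alpha=2/\sqrt3$ |
|---|---|---|---|---|
| 0.5 | 1.364 | 1.356 | 4.638 | 4.931 |
| 1 | 1.792 | 1.032 | 2.184 | 2.240 |
| 2 | 2.727 | 0.678 | 1.027 | 1.043 |
| 5 | 5.676 | 0.326 | 0.388 | 0.393 |
| 10 | 10.657 | 0.173 | 0.190 | 0.192 |

The example of [1] has $G=q^2/(1-q)^2$ and $h=3.2$, so $n=2$. The controller used there gives $V(T)\approx3.82$. Solving (3) numerically gives $\varphi\approx0.51+0.54q$ and $V^\star\approx3.0$. The first-order controller $K=1/(h(1+q))$ corresponds to $U=(1+q)/(h-q)$ and gives $V(T)\approx3.11$.

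## 7. Conclusions and future work

For homogeneous linear platoons over additive white noise channels, string stability and ramp tracking impose a positive floor on the limiting error variance. We have determined this floor for the plants of Assumption 1, together with its behavior at both ends of the headway range. The results do not cover colored noise or controllers that vary along the string. In particular, it remains open whether different string stable controllers on identical vehicles can go below the floor.

## Appendix A. Proof of Lemma 3

*Part a).* Direct calculation gives $HL+q=c(1-q)^2$. On $\mathbb T$ we have $L=-q\overline H$ and $|H|^2=1+cx^2$. Hence
$$1-HT_U=\frac{c(1-q)^2U}{H+qU},\qquad 1-|T_U|^2=\frac{cx^2(1-|U|^2)}{|H+qU|^2}, \tag{7}$$
where the second identity holds almost everywhere on $\mathbb T$.

Since $\operatorname{Re}H>1$ in $\mathbb D$, the function $T_U$ is analytic there. For $0<r<1$, the function $T_{rU}$ is bounded, so (7) gives $\|T_{rU}\|_\infty\le1$. Letting $r\uparrow1$ shows that $\|T_U\|_\infty\le1$. Also $T_U(0)=0$, because $B(0)=0$. Thus (1) applies, and (7) yields
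$$\frac{|1-HT_U|^2}{1-|T_U|^2}=\frac{cx^2|U|^2}{1-|U|^2}. \tag{8}$$
Where $|U|=1$ and $q\ne1$, both sides are infinite. This proves a).

*Part b).* Let $T$ be feasible and put
$$f=h\,\frac{1+T}{1-T}-\frac{1+q}{1-q}.$$
By the maximum principle, $q=1$ is the only point of the closed disc where $T=1$. The poles of the two terms cancel there, since $T'(1)=h$. So $f$ is stable. On $\mathbb T\setminus\{1\}$,
$$\operatorname{Re}f=h\,\frac{1-|T|^2}{|1-T|^2}>0, \tag{9}$$
and hence $\operatorname{Re}f\ge0$ on the closed disc. Therefore
$$U=\frac{h+1-f}{h+1+f}=\frac{1-HT}{L+qT}$$
is stable with $\|U\|_\infty\le1$. Rearranging gives $1-LU=T(H+qU)$, so $U\in\mathcal U$ and $T=T_U$.

*Part c).* If $F=\sum_kF_kq^k$ is stable and $F(1)=0$, then $2\operatorname{Re}F=-\sum_kF_k|1-q^k|^2$ on $\mathbb T$. Since $\langle|1-q^k|^2/x^2\rangle=k$, it follows that
$$\langle2\operatorname{Re}F/x^2\rangle=-F'(1). \tag{10}$$
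Write a feasible $T$ as $BR$, and apply (10) to $F=1-R$. Using $2\operatorname{Re}(1-R)=1-|R|^2+|1-R|^2$, we obtain
$$\varepsilon\triangleq h-h_0=\Big\langle\frac{1-|T|^2}{x^2}\Big\rangle+\Big\|\frac{1-R}{1-q}\Big\|_2^2>0. \tag{11}$$

Conversely, if $\varepsilon>0$, then $T=B/(1+\varepsilon(1-q))$ is feasible. For this $T$, the ratio $(1-|T|^2)/x^2$ is bounded away from zero and $|1-T|/x$ is bounded. By (9), $\operatorname{Re}f$ is bounded away from zero. The function $U_s$ given by b) therefore has norm less than one.

*Part d).* Parts a) and b) give $V^\star\ge c\inf I-1$.

For the converse, let $E$ be the set of poles and zeros of $G$ on $\mathbb T$, and let $m\ge1$ bound their multiplicities. Consider the following conditions on a stable function $W$:

($*$) $W$ vanishes to order at least $m$ at the poles in $E$, and $1-LW$ vanishes to order at least $m$ at the zeros in $E$.

Suppose that $W\in\mathcal U$ is stable, has norm less than one, and satisfies ($*$). Put $T=T_W$, $S=1-HT$ and $K=T/(GS)$. Then $S$, $GS$ and $KS=T/G$ are stable, by (7) and the conditions on $W$. Since $S(0)=1$, the controller $K$ is proper, and its closed loop is $T$. Conditions b) and c) of Definition 2 follow from (7). So $K$ is admissible.

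It remains to show that, given $U\in\mathcal U$ with $I(U)<\infty$, there are such $W$ with $I(W)$ at most arbitrarily little above $I(U)$. We use repeatedly that $I$ is continuous under almost everywhere convergence when the norms stay below a fixed number less than one.

*Step 1.* Since $I$ is convex, we may replace $U$ by $(1-t)U+tU_s$ with $t>0$ small. So we may assume $\|U\|_\infty<1$.

*Step 2.* The Fejér means of $U$ are bounded by $\|U\|_\infty$. They converge to $U$ almost everywhere on $\mathbb T$ and locally uniformly in $\mathbb D$. Adding polynomials of degree less than $n$ that tend to zero restores the interpolation conditions at the $a_k$. So we may also assume that $U$ is a polynomial.

*Step 3.* We have $L(a_k)\ne0$, because $L(a_k)U(a_k)=1$. Also $|L|>1$ on $\mathbb T\setminus\{1\}$. Hermite interpolation therefore gives a polynomial $Y$ that satisfies ($*$) and $U-Y\in B\mathcal H_\infty$. Necessarily $|Y|<1$ on $E$. Choose $\rho<1$ such that $\|U\|_\infty<\rho$ and $|Y|<\rho$ near $E$, and put
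$$\chi=\prod_{\xi\in E}(1-\bar\xi q)^t,\qquad W=Y+\chi(U-Y),$$
with principal powers. As $t\downarrow0$, the distance from $\chi$ to $[0,1]$ tends to zero uniformly on $\mathbb T$, and $\chi\to1$ uniformly away from $E$. Hence $W\to U$ almost everywhere, and $\|W\|_\infty\le(1+\rho)/2$ for small $t$.

*Step 4.* Fix such a $t$. The factor
$$\prod_{\xi\in E}\Big(\frac{1-\bar\xi q}{1+\delta-\bar\xi q}\Big)^m$$
is bounded by one, and it tends to one uniformly away from $E$ as $\delta\downarrow0$. The function $\chi$ is continuous on the closed disc and vanishes on $E$. So the product of this factor with a Fejér mean of $\chi$ approximates $\chi$ uniformly. Using this product in place of $\chi$ gives a stable $W\in\mathcal U$ that satisfies ($*$), has norm less than one, and has cost arbitrarily close to $I(U)$. ∎

## Appendix B. Proof of Theorem 4

*Existence and uniqueness of the minimizer.* By Montel's theorem, $\mathcal U$ is compact under locally uniform convergence. The $\mathcal H_2$ norm is lower semicontinuous for this convergence, and hence so is
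$$I(U)=\sum_{i\ge1}\|(1-q)U^i\|_2^2 .$$
A minimizer therefore exists, and its cost is at most $I(U_s)<\infty$. It is unique because $g(u)=|u|^2/(1-|u|^2)$ is strictly convex on $\mathbb D$.

The derivative of $x^2g$ at $U$ in a direction $v$ is $2\operatorname{Re}(\Gamma v)$, where
$$\Gamma=\frac{x^2\,\overline U}{(1-|U|^2)^2}.$$

*Sufficiency of (3).* Let $\varphi=p/b$ satisfy (3), and put $\Omega=\Omega_\varphi$ and $U=\varphi/\Omega$. Since $|\varphi|\le|\Omega|$, (F2) and (3) give $U\in\mathcal U$. The definition of $\Omega$ implies
$$|\Omega|^2-x|\Omega|=|\varphi|^2,\qquad 1-|U|^2=x/|\Omega|. \tag{12}$$
Hence $\Gamma=\overline\varphi\,\Omega$ and $I(U)=\langle x|\Omega|\rangle-2$.

On $\mathbb T$ we have $B\overline\varphi=q^np^\sim/b\in q\mathcal H_\infty$. Every $W\in\mathcal U$ satisfies $W-U\in B\mathcal H_\infty$, so $\langle\Gamma(W-U)\rangle=0$. Convexity of $g$ gives $I(W)\ge I(U)$. Thus $U$ is the minimizer, and Lemma 3 d) gives (4). By (12), the minimizer determines $\Omega$ and hence $\varphi=U\Omega$. So (3) has at most one solution.

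*Necessity of (3).* Let $U$ be the minimizer. We first show that $\Gamma$ is integrable. The quotients
$$x^2\,\frac{g(U+t(U_s-U))-g(U)}{t},\qquad 0<t\le1,$$
are integrable and have nonnegative means. As $t\downarrow0$, they decrease to $2\operatorname{Re}(\Gamma(U_s-U))$, which is therefore integrable by monotone convergence. Put $r=\|U_s\|_\infty$. Where $|U|\ge(1+r)/2$, we have $\operatorname{Re}(\Gamma(U-U_s))\ge|\Gamma|(1-r)/2$. Elsewhere $\Gamma$ is bounded. So $\Gamma\in L_1(\mathbb T)$.

Next, $x^2/(1-|U|)$ is integrable, and hence so is $\log(1-|U|)$. Let $O$ be outer with $|O|=1-|U|$. For an integer $i\ge0$ and $|t|\le1/2$, the function $U_t=U+tq^iBO$ lies in $\mathcal U$ and satisfies $1-|U_t|\ge(1-|U|)/2$. The derivative of $x^2g(U_t)$ in $t$ is thus bounded by $8x^2/(1-|U|)$, and we may differentiate under the integral. This gives $\langle\Gamma q^iBO\rangle=0$, the mean being real by symmetry. Hence $\Gamma BO\in q\mathcal H_1$, and (F2) yields
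$$Z\triangleq\Gamma B/q\in\mathcal H_1 .$$

On $\mathbb T$ we have $\overline b=q^{-n}Bb$, so
$$q^{n-1}|b|^2\,\Gamma U=b^2ZU\in\mathcal H_1 .$$
The function $|b|^2\Gamma U$ is nonnegative, and it is nonzero since $U(0)=1/h$. Its Fourier coefficients of index below $-(n-1)$ vanish. Being real, it is a trigonometric polynomial of degree at most $n-1$. By (F3), it equals $|p_0|^2$, where $\deg p_0\le n-1$, $p_0(0)>0$ and $p_0$ has no zeros in $\mathbb D$. Thus
$$b^2ZU=p_0\cdot q^{n-1}p_0^\sim .$$

Let $\theta$ be the inner factor of $U$, normalized by $(U/\theta)(0)>0$. The last identity shows that $\theta$ is a finite Blaschke product whose zeros are among those of $q^{n-1}p_0^\sim$, with multiplicity. Its finite poles are then zeros of $p_0$, and its order of vanishing at the origin is at most $n-1-\deg p_0$. So $\theta p_0$ is a polynomial of degree at most $n-1$, and $\varphi=\theta p_0/b\in\mathcal P$.

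Now $|\varphi|=\sqrt{\Gamma U}=x|U|/(1-|U|^2)$. Solving for $|U|$ gives $|U|=|\varphi|/|\Omega_\varphi|$. The outer functions $U/\theta$ and $p_0/(b\Omega_\varphi)$ have the same modulus and are positive at the origin, so they coincide. Hence $U=\varphi/\Omega_\varphi$, and (3) holds because $U\in\mathcal U$.

*The minimizer is not rational.* Suppose that $U=\varphi/\Omega$ is rational, with $\varphi=p/b$. Then $\Omega$ is rational and stable. Put $A=1/(1-UU^\sim)$ and $X=2-q-q^{-1}$. By (12), $A=|\Omega|/x$ on $\mathbb T$, and the identities
$$\Omega\Omega^\sim=XA^2,\qquad\varphi\varphi^\sim=XA(A-1) \tag{13}$$
hold between rational functions.

Since $A\ge0$ on $\mathbb T$, a pole of $A$ at $q=1$ would have even order. This is excluded by $A\le\|\Omega\|_\infty/x$. Therefore $\Omega(1)=0$, and so $p(1)=0$.

We claim that $b\Omega$ is a polynomial of degree at most $n$. Consider a point with $|q|>1$, possibly $q=\infty$. There $\Omega^\sim$ is finite and nonzero, and $\varphi^\sim$ is finite. By (13), there are two cases.

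* If $A$ has a pole at the point, then $b\Omega=p\,\varphi^\sim A/((A-1)\Omega^\sim)$ is bounded near it by a multiple of $|p|$.
* Otherwise, $b\Omega=bXA^2/\Omega^\sim$ is bounded near it by a multiple of $|bX|$.

Since $p$ and $b$ have degree at most $n-1$, the claim follows.

The polynomial $b\Omega-Lp$ thus has degree at most $n$. It vanishes at $a_1,\dots,a_n$ and at $1$, so it is zero. Then $LU=1$, which is impossible because $L$ vanishes at $h/(1+h)\in\mathbb D$. So $U^\star$ is not rational. By Lemma 3 and the uniqueness of the minimizer, no admissible controller attains $V^\star(h)$. ∎

## Appendix C. Proof of Corollary 5

Since $V_N\le V_{N+1}\le V$, the sequence $V_N^\star$ is nondecreasing and has a limit $v\le V^\star$. Choose admissible loops $T_{U_N}$ with $V_N(T_{U_N})\le v+1/N$. Along a subsequence, $U_N\to U\in\mathcal U$ and $T_{U_N}\to T_U$ locally uniformly. For each fixed $i$, lower semicontinuity of the $\mathcal H_2$ norm gives
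$$V_i(T_U)\le\liminf_N V_i(T_{U_N})\le v .$$
Letting $i\to\infty$ and using Lemma 3, we obtain $V^\star\le cI(U)-1=V(T_U)\le v$. ∎

## Appendix D. Proof of Theorem 6

Here $\varphi$ is a constant $s$, and (3) reads $\Omega_\varphi(0)=hs$. So $s>0$. With $\gamma=1/s$, (F1) turns this equation into
$$\log h=\frac2\pi\int_0^{\pi/2}\operatorname{arsinh}(\gamma\sin\vartheta)\,d\vartheta .$$
The integral vanishes at $\gamma=0$. After the substitution $u=\cos\vartheta$, its derivative in $\gamma$ is
$$\int_0^1\frac{du}{\sqrt{1+\gamma^2-\gamma^2u^2}}=\frac{\arctan\gamma}{\gamma}.$$
This proves (5), whose left side increases from $0$ to $\infty$. The same substitution in (4) gives
$$I(U^\star)=\frac4\pi\int_0^1\sqrt{1+s^2-u^2}\,du-1=\frac2\pi\Big(s+(1+s^2)\arctan\frac1s\Big)-1, \tag{14}$$
and (6) follows. ∎

## Appendix E. Proof of Theorem 7

*Part a).* Replacing $B$ by $q$ enlarges $\mathcal U$, so $V^\star\ge V^\circ$.

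In the setting of Appendix D, write $I$ for the value (14), and put
$$t=1/h,\qquad\mu=hs=\Omega_\varphi(0),\qquad\vartheta=\arctan s,\qquad\lambda=1-2\vartheta/\pi .$$
As $s\downarrow0$, we have $\mu\downarrow\exp\langle\log x\rangle=1$, $t\to0$ and $I\to0$. Differentiating (5) and (14) gives $d\log h/ds=-\lambda/s$ and $dI/ds=2s\lambda$. Consequently,
$$\frac{dI}{dt}=2\mu^2t,\qquad\frac{d\mu}{dt}=\frac2\pi\,\mu^2\,\frac{\vartheta\cot\vartheta}{1-2\vartheta/\pi}.$$
The function $\vartheta\cot\vartheta$ is concave on $[0,\pi/2]$, with end values $1$ and $0$. So the last fraction is at least one, and it tends to one as $t\to0$.

Hence $\mu\ge1+2t/\pi$, with equality up to $o(t)$. Integrating, $I\ge t^2+\frac8{3\pi}t^3$, with equality up to $o(t^3)$. Since $V^\circ=(1+t)I/t^2-1$, we conclude that
$$V^\circ(h)\ge\frac\kappa h+\frac{8}{3\pi h^2},\qquad\lim_{h\to\infty}hV^\circ(h)=\kappa . \tag{15}$$

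*Part b).* Only the upper bound remains. Put $h_1=h-h_0+1$, and let $H_1$ and $c_1$ correspond to the headway $h_1$. Choose an admissible loop $T_1$ for the plant $q$ and headway $h_1$ whose limiting variance is at most $(1+1/h)V^\circ(h_1)$. Let $S_1=1-H_1T_1$, and let $U_1$ be its parameter from Lemma 3 b).

With $B_1=B/q$, the function $T=B_1T_1$ is feasible for $G$ and $h$, and $|T|=|T_1|$ on $\mathbb T$. By Lemma 3, $V^\star(h)\le V(T)$. We compare the integrands in (1),
$$\Phi=|HT|^2+\frac{|ST|^2}{1-|T|^2},\qquad\Phi_1=|H_1T|^2+\frac{|S_1T|^2}{1-|T|^2}.$$
On $\mathbb T$ we have $|H|\le\rho|H_1|$, where $\rho=\sqrt{c/c_1}\ge1$ tends to one as $h\to\infty$. Moreover, $S-S_1=(H_1-HB_1)T_1$, and
$$H_1-HB_1=\big[1-B_1-(h_0-1)(1-q)\big]+h(1-q)(1-B_1).$$
Both terms vanish to second order at $q=1$. So $|S-S_1|\le Chx^2|T|$, with $C$ depending only on $B$.

From (7), (8) and $|H_1+qU_1|\le2|H_1|$, we get
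$$\frac{x^4}{1-|T|^2}\le\frac{4|H_1|^2x^2}{c_1(1-|U_1|^2)}=\frac{4|H_1|^2}{c_1^2}\Big(c_1x^2+\frac{|S_1|^2}{1-|T|^2}\Big).$$
Since $c_1x^2\le|H_1|^2$, it follows that
$$\frac{|(S-S_1)T|^2}{1-|T|^2}\le\Big(\frac{2Ch}{c_1}\Big)^2|H_1T|^2\,\Phi_1 .$$

Let $M=\sqrt h$. Where $|H_1T|\le M$, the triangle inequality gives
$$\sqrt\Phi\le(\rho+2ChM/c_1)\sqrt{\Phi_1}.$$
Where $|H_1T|>M$, the bounds $|S|\le1+\rho|H_1T|$ and $|S_1|\ge|H_1T|-1$ give
$$\sqrt\Phi\le\frac{1+\rho M}{M-1}\sqrt{\Phi_1}.$$
Both factors tend to one as $h\to\infty$. Thus $V^\star(h)\le(1+o(1))V^\circ(h_1)$, and b) follows from (15).

*Part c).* Put $\varepsilon=h-h_0$, so that $(1-HB)/(1-q)=Q-\varepsilon B$. For a feasible $T=BR$,
$$\frac{S}{1-q}=Q-\varepsilon B+HB\,\frac{1-R}{1-q}.$$
Using (11) and the Cauchy–Schwarz inequality in each step, we obtain
$$\sqrt{\varepsilon\,(V(T)+1)}\ \ge\ \Big\|\frac S{1-q}\Big\|_1\ \ge\ \|Q\|_1-\varepsilon-\|H\|_2\sqrt\varepsilon .$$
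Hence $\liminf_{\varepsilon\downarrow0}\varepsilon V^\star\ge\|Q\|_1^2$.

For the converse, let $w$ be a strictly positive, even trigonometric polynomial with $\langle w\rangle=1$. Let $\psi$ be the polynomial with $2\operatorname{Re}\psi=x^2w$ on $\mathbb T$. Then $\operatorname{Re}\psi\ge0$ on the closed disc, $\psi(1)=0$, and $\psi'(1)=-1$ by (10). So $T=B/(1+\varepsilon\psi)$ is feasible, and
$$\varepsilon\,(V(T)+1)=\Big\langle\frac{|1+\varepsilon\psi-HB|^2}{x^2w+\varepsilon|\psi|^2}\Big\rangle\le\Big\langle\frac1w\Big|Q-\varepsilon B+\frac{\varepsilon\psi}{1-q}\Big|^2\Big\rangle .$$
Therefore $\limsup_{\varepsilon\downarrow0}\varepsilon V^\star\le\langle|Q|^2/w\rangle$. Let $w$ tend uniformly to $(|Q|+\delta)/\langle|Q|+\delta\rangle$, and then let $\delta\downarrow0$. The right side tends to $\|Q\|_1^2$. ∎
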